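# A Pointwise Proof of the Separation Bounds for Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Mudarisov, Burtsev, Petrova and State [1] give a two-sided bound on the fraction of top-$N$ tokens that an attention head can distinguish geometrically. This main result cannot be proved as printed, because its upper bound is false. We give counterexamples and a short proof of the corrected theorem. The proof places an indicator between two elementary expressions and uses no concentration inequality. It yields the original lower bound for every realisation of the embeddings. It also yields an upper bound stronger than the one the original argument supports. Finally, we prove the distance theorem of [1] with its stated bounds, after correcting a misprint.

## 1 Introduction

An attention head [2] forms a weighted average of token vectors. One way to measure its selectivity is to add the $N$ contributions of largest weight and ask which individual contributions lie near that sum. Mudarisov et al. [1] state two theorems on this question. Their Theorem 1 concerns the distance from the sum to the unselected tokens. Their Theorem 2, which they designate as the main result, counts the selected tokens in a ball around the sum. Its proof combines a Gram expansion, the Cauchy–Schwarz and Markov inequalities, and an optimised exponential-moment estimate.

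**Our view: compare first, average afterwards.** The Gram expansion holds for each configuration of embeddings. Applying it before taking expectations makes the other tools unnecessary. The results are as follows.

1. **Distance bound.** We prove both parts of Theorem 1 of [1]. In the random case we use the leading term from the appendix of [1], since the one in its theorem statement is misprinted (Theorem 1).
2. **Geometric bound.** One inequality, checked in two cases, gives the lower bound of [1] at full strength and a corrected upper bound (Theorem 2). We recover the printed upper bound on explicit ranges of radii (Corollary 1).
3. **Counterexamples.** The correction is unavoidable. The printed upper bound fails, and so does every nontrivial bound of the same form (Proposition 1).

All proofs appear in Appendix A. They use no result of [1].

## 2 Theoretical Analysis

Let $x_1,\dots,x_L\in\mathbb R^d$ be embeddings, and let $\alpha_1,\dots,\alpha_L$ be fixed positive weights with sum $1$. All norms are Euclidean. For a set $I_N$ of $N\ge1$ indices, put

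$$s=\sum_{j\in I_N}\alpha_jx_j,\qquad \bar\alpha_N=\sum_{j\in I_N}\alpha_j .$$

Unless it is declared random, $I_N$ indexes the $N$ largest weights.

### 2.1 Distance analysis

The first quantity studied in [1] is

$$\tilde d=\sum_{i\notin I_N}\|\alpha_ix_i-s\|.$$

It vanishes when $N=L$, so assume here that $N<L$.

**Theorem 1.**

1. **Fixed top-$N$ set.** Let $d_1=\max_{i\notin I_N,\,j\in I_N}\|x_i-x_j\|$ and $R=\max_{j\in I_N}\|x_j\|$. Then
$$\tilde d\le(1-\bar\alpha_N)\,d_1+R\,\bigl[\bar\alpha_N(L-N)-(1-\bar\alpha_N)\bigr].$$

2. **Uniformly random set.** Let $I_N$ be uniform among the sets of size $N$, and put
$$p=\frac N{L-1},\qquad m_i=\alpha_ix_i-p\sum_{j\ne i}\alpha_jx_j,\qquad Q_i=\sum_{j\ne i}\alpha_j^2\|x_j\|^2 .$$
Then
$$\mathbb E\,\tilde d=\frac{L-N}L\sum_{i=1}^L\|m_i\|+\varepsilon,\qquad 0\le\varepsilon\le\frac12\Bigl(1-\frac NL\Bigr)\sum_{i=1}^L\frac{p\,Q_i}{\|m_i\|},$$
where a quotient with $m_i=0$ is read as $+\infty$.

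Part 1 and the upper bound on $\varepsilon$ are exactly those of [1]. With $\bar x=\sum_j\alpha_jx_j$, we have $m_i=(1+p)\alpha_ix_i-p\bar x$, the vector obtained in the appendix of [1]. The theorem statement there has $(\alpha_i+p)x_i-\bar x$ in the leading term instead. Section 3.1 shows that this version is false.

### 2.2 Geometrical interpretation

The embeddings are now random and $I_N$ is fixed. The hypotheses of [1] are the following.

**Assumption 1 (Sphere).** Each $x_j$ is uniformly distributed on the sphere of radius $M$ about the origin.

**Assumption 2 (Separation).** $\min_{j\ne k}\|x_j-x_k\|=\delta$ for a fixed $\delta>0$.

Independent uniform vectors do not have a fixed positive separation, so we read Assumption 1 as a condition on the marginal laws.

For $i\in I_N$ and $r>0$, define

$$J_i=I_N\setminus\{i\},\qquad D_i=\|s-\alpha_ix_i\|,\qquad N_s=\#\{i\in I_N:D_i\le r\},$$

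$$\xi_i^2=M^2\sum_{j\in J_i}\alpha_j^2+\Bigl(M^2-\frac{\delta^2}2\Bigr)\sum_{\substack{j,k\in J_i\\ j\ne k}}\alpha_j\alpha_k . \tag{1}$$

The last sum runs over ordered pairs. Theorem 2 of [1] asserts the lower bound in (3) below, together with

$$\frac{\mathbb E N_s}{N}\le\frac1N\sum_{i\in I_N}\exp\Bigl[-\frac{(r-\xi_i)^2}{16M^2}\Bigr]. \tag{2}$$

Inequality (2) is the false part. To correct it, let $\sigma_i=(\mathbb E D_i^2)^{1/2}$ and write $t_+=\max(t,0)$.

**Theorem 2.** Suppose that, almost surely, $\|x_j\|=M$ for all $j\in I_N$ and $\|x_j-x_k\|\ge\delta$ for all distinct $j,k\in I_N$. (Assumptions 1–2 imply this.) Then for every $r>0$,

$$1-\frac1{rN}\sum_{i\in I_N}\xi_i\;\le\;\frac{\mathbb E N_s}N\;\le\;\frac1N\sum_{i\in I_N}\exp\Bigl[-\frac{(\sigma_i-r)_+^2}{M^2}\Bigr]. \tag{3}$$

The lower bound also holds almost surely for $N_s/N$ itself.

Intuitively, $\xi_i$ is a ceiling for $D_i$. It can certify that a token is inside the ball, but it cannot certify that a token is outside. The upper bound therefore uses the root mean square $\sigma_i$.

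This quantity is often as explicit as $\xi_i$. Suppose all selected pairs have the same mean squared distance $\Delta^2$, as they do for exchangeable embeddings. Expanding $D_i^2$ shows that $\sigma_i^2$ is then given by (1) with $\Delta$ in place of $\delta$.

**Corollary 1.** The printed bound (2) holds in each of the following cases.

1. **Separated embeddings.** The hypotheses of Theorem 2 hold, and $3r\le4\sigma_i-\xi_i$ for all $i\in I_N$. If all selected pairs are at distance exactly $\delta$, this covers every $r\le\min_i\xi_i$.
2. **Independent embeddings.** The $x_j$ are independent and uniform on the sphere, so that $\sigma_i^2=M^2\sum_{j\in J_i}\alpha_j^2$, and
$$r^2\le\Bigl(1-\frac1{\sqrt{7d}}\Bigr)\min_{i\in I_N}\sigma_i^2 .$$
Here no separation is assumed, and the $\xi_i$ may be any numbers in $[0,M]$.

Conversely, for independent uniform embeddings with fixed weights and fixed $r>\max_i\sigma_i$, we have $\mathbb E N_s/N\to1$ as $d\to\infty$.

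## 3 Counterexamples

### 3.1 Distance analysis

Take $L=4$ and $N=3$, with all weights equal to $1/4$ and all embeddings equal to one unit vector. Every choice of $I_N$ gives $\tilde d=1/2$. The leading term printed in [1] is $1/4$ and the error bound is $3/16$, which together give only $7/16$. The leading term in Theorem 1 above is exactly $1/2$.

### 3.2 Geometric separability

The simplest failure of (2) occurs at $N=1$. There $D_i=\xi_i=0$, so (2) reads $1\le e^{-r^2/(16M^2)}$. Excluding this case, or requiring $r<\xi_i$, does not rescue the inequality.

**Proposition 1.**

1. Under the hypotheses of Theorem 2, inequality (2) fails for every $r>\max_i\xi_i$.
2. For every $r>0$ and every $\xi\in(0,M)$, there are $N,L,d$, weights and embeddings satisfying Assumptions 1–2 such that $\xi_i=\xi$ for all $i\in I_N$ and $N_s=N$ surely.

By part 2, any generally valid bound $\mathbb E N_s\le\sum_{i\in I_N}f(r,\xi_i,M)$ must have $f(r,\xi,M)\ge1$ for all $0<\xi<M$.

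For a small instance, take $M=1$, $L=d=4$, $N=3$ and

$$(x_1,x_2,x_3,x_4)=\Bigl(e_1,\ e_2,\ e_3,\ \tfrac12e_1+\tfrac{\sqrt3}2e_4\Bigr),\qquad \alpha=\tfrac17(2,2,2,1).$$

Apply one uniformly random rotation to all four vectors. Then $\delta=1$, and for each selected $i$,

$$D_i=\frac{\sqrt8}7,\qquad \|s-\alpha_4x_4\|=\frac{\sqrt{11}}7,\qquad \xi_i=\frac{\sqrt{12}}7 .$$

At $r=3/7$ the ball contains all three selected contributions and excludes the fourth, yet the right side of (2) is below $1$. The inequality also fails at $r=\sqrt{11}/7$, the radius prescribed by the experimental protocol of [1].

## 4 Discussion

Three lines of earlier work bear on these proofs.

1. *The original argument.* The definitions and target bounds come from [1]. So do the Gram estimate $D_i\le\xi_i$ and the plan of treating a random index set through a conditional mean and a Jensen gap. We know of no other proof of the two theorems and of no published correction.
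2. *Later work on token selection.* The same authors [3] study $N_s/N$ under the name geometric recall. They bound it from below deterministically, at a data-dependent radius, by counting possible inversions under coherence assumptions. That bound differs from (3). Related metrics are compared with language-model loss in [4].
3. *Classical moment methods.* Our upper bound is the usual reverse Markov argument, applied to $D_i^2$. The second-moment calculation in Theorem 1 is standard for sampling without replacement [5]. König and Rudelson [6, Proposition 5.1] bound from below the probability that a weighted sum of independent spherical vectors reaches its root mean square. Corollary 1(2) uses a cruder and easier estimate of that kind.

The comparison with [1] is as follows.

- For the **geometric bound**, only the Gram expansion is retained. A two-case check and $1-t\le e^{-t}$ replace the Cauchy–Schwarz step, Markov's inequality, the Hoeffding-type estimate and the optimisation of its parameter.
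- The **corrected upper bound** contains the valid part of the original argument. With $\mu_i=\mathbb E D_i$, that argument gives $\mathbb P(D_i\le r)\le\exp[-(\mu_i-r)^2/(16M^2)]$ for $r\le\mu_i$. Since $\sigma_i\ge\mu_i$, our estimate implies this, with $1$ in place of $16$. The errors in [1] are dropping the restriction on $r$ and replacing $\mu_i$ by the larger $\xi_i$.
- For the **distance bound**, one centroid identity replaces the chain of double sums. In the random case, [1] invokes a Jensen-gap estimate without proof, with a coefficient different from the one in its statement. We derive the stated coefficient directly.

## 5 Conclusions

The lower bound in the main theorem of [1] is a deterministic fact and does not require a uniform distribution. The upper bound is false as printed, and a corrected version follows from the same pointwise comparison.

**Practical takeaways.** A radius $r\ge\xi_i$ guarantees that token $i$ lies in the ball, whereas $r<\xi_i$ guarantees nothing. Assumptions 1–2 permit $N_s=N$ with every unselected token outside the ball. The saturation near $80\%$ measured for GPT-2 in [1] is therefore an empirical finding, and does not follow from those assumptions.

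## A Theory justification

**Proof of Theorem 1.**

*Part 1.* The centroid $c=s/\bar\alpha_N$ is a convex combination of the selected embeddings. Hence $\|c\|\le R$, and $\|x_i-c\|\le d_1$ for $i\notin I_N$. For such $i$ we also have $\alpha_i\le\bar\alpha_N$, because $I_N$ carries the largest weights. Therefore

$$\|\alpha_ix_i-s\|=\|\alpha_i(x_i-c)-(\bar\alpha_N-\alpha_i)c\|\le\alpha_id_1+(\bar\alpha_N-\alpha_i)R .$$

Sum over the $L-N$ unselected indices, whose weights total $1-\bar\alpha_N$.

*Part 2.* Let $\mathbb E_i$ denote expectation given $i\notin I_N$, and put $Z_i=\alpha_ix_i-s$. Then

$$\mathbb E\,\tilde d=\frac{L-N}L\sum_{i=1}^L\mathbb E_i\|Z_i\|.$$

Given $i\notin I_N$, each other index is selected with probability $p$, so $\mathbb E_iZ_i=m_i$. Each pair of other indices is selected with probability $q=p\,\frac{N-1}{L-2}\le p^2$ (put $q=0$ if $L=2$). Thus

$$\mathbb E_i\|s\|^2=(p-q)Q_i+q\Bigl\|\sum_{j\ne i}\alpha_jx_j\Bigr\|^2\le pQ_i+\|\mathbb E_is\|^2 .$$

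Since $Z_i$ and $s$ have the same variance, $\mathbb E_i\|Z_i\|^2\le\|m_i\|^2+pQ_i$. Convexity of the norm and, for $m_i\ne0$, the inequality $2ab\le a^2+b^2$ now give

$$\|m_i\|\le\mathbb E_i\|Z_i\|\le\frac{\|m_i\|^2+\mathbb E_i\|Z_i\|^2}{2\|m_i\|}\le\|m_i\|+\frac{pQ_i}{2\|m_i\|}.$$

Sum over $i$ and multiply by $(L-N)/L$. ∎

**Proof of Theorem 2.** For distinct $j,k\in I_N$,

$$\langle x_j,x_k\rangle=M^2-\tfrac12\|x_j-x_k\|^2\le M^2-\tfrac12\delta^2 .$$

Expanding the square therefore gives

$$D_i^2=\Bigl\|\sum_{j\in J_i}\alpha_jx_j\Bigr\|^2\le\xi_i^2\le M^2\Bigl(\sum_{j\in J_i}\alpha_j\Bigr)^2\le M^2 . \tag{4}$$

It follows that

$$1-\frac{\xi_i}r\;\le\;\mathbf 1\{D_i\le r\}\;\le\;1-\frac{D_i^2-r^2}{M^2}. \tag{5}$$

Indeed, if $D_i\le r$, the left side is at most $1$ and the right side is at least $1$. If $D_i>r$, then by (4) the left side is negative and the right side is positive.

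Averaging the left inequality over $i\in I_N$ gives the lower bound, almost surely and hence in expectation. For $r<\sigma_i$, taking expectations in the right inequality gives

$$\mathbb P(D_i\le r)\le1-\frac{\sigma_i^2-r^2}{M^2}\le1-\frac{(\sigma_i-r)^2}{M^2}\le e^{-(\sigma_i-r)^2/M^2}.$$

For $r\ge\sigma_i$, use $\mathbb P(D_i\le r)\le1$. Averaging over $i$ gives the upper bound. ∎

**Proof of Corollary 1.**

*Case 1.* By (4), $\sigma_i\le\xi_i$. The hypothesis therefore gives $0\le\xi_i-r\le4(\sigma_i-r)$, so (3) implies (2). If all selected pairs are at distance $\delta$, then $D_i=\sigma_i=\xi_i$.

*Case 2.* With indices in $J_i$,

$$D_i^2=M^2\sum_j\alpha_j^2+2\sum_{j<k}\alpha_j\alpha_k\langle x_j,x_k\rangle .$$

Each inner product has mean $0$ and variance $M^4/d$. Those belonging to different pairs are uncorrelated, as one sees by reversing the sign of a vector that occurs in only one of the two pairs. Hence

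$$\operatorname{Var}(D_i^2)=\frac{4M^4}d\sum_{j<k}\alpha_j^2\alpha_k^2\le\frac{2\sigma_i^4}d . \tag{6}$$

Cantelli's inequality states that $\mathbb P(Y\le\mathbb EY-t)\le v/(v+t^2)$ whenever $\operatorname{Var}Y\le v$ and $t>0$. Taking $Y=D_i^2$ and $t=\sigma_i^2/\sqrt{7d}$ gives

$$\mathbb P(D_i\le r)\le\frac{2}{2+1/7}=\frac{14}{15}<\frac{15}{16}\le e^{-1/16}.$$

Since $r$ and $\xi_i$ lie in $[0,M]$, every exponential in (2) is at least $e^{-1/16}$. This proves (2).

For the converse, let $r>\sigma_i$. Chebyshev's inequality and (6) give

$$\mathbb P(D_i>r)\le\frac{2\sigma_i^4}{d\,(r^2-\sigma_i^2)^2},$$

which tends to $0$ as $d\to\infty$. ∎

**Proof of Proposition 1.**

*Part 1.* By (4), $N_s=N$ almost surely, whereas every exponential in (2) is less than $1$.

*Part 2.* Rescale so that $M=1$. Let $N\ge3$, $L=d=N+1$, $a=2/(2N+1)$ and $c\in[0,1)$. Set

$$x_j=e_j,\quad\alpha_j=a\quad(j\le N),\qquad x_L=ce_1+\sqrt{1-c^2}\,e_L,\quad\alpha_L=a/2 .$$

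The weights sum to $1$, and $I_N=\{1,\dots,N\}$. Apply one uniformly random rotation to all the vectors. Assumptions 1–2 then hold with $\delta^2=2-2c$, and for every $i\in I_N$,

$$D_i=a\sqrt{N-1},\qquad \xi_i^2=a^2(N-1)\bigl(1+c(N-2)\bigr).$$

As $c$ varies, $\xi_i$ takes every value in $[a\sqrt{N-1},\,a(N-1))$. The endpoints tend to $0$ and $1$ as $N\to\infty$. Choose $N$ so large that this interval contains $\xi$ and $a\sqrt{N-1}\le r$. Then choose $c$ so that $\xi_i=\xi$. Every $D_i$ is at most $r$, so $N_s=N$. ∎
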